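# A TWO-POINT PROOF OF THE WEIERSTRASS THEOREM FOR BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Quan showed that a cyclically anti-quasimonotone bifunction $\Phi$ on a nonempty compact space has an equilibrium point, provided that the sets $\{x \mid \Phi(x,y)\ge 0\}$ are closed. We give a short, direct, self-contained proof under the same assumptions. The proofs of Khanh and Quan and of Cotrina and Svensson argue by contradiction and extend a path inside a finite set until its points run out or repeat. We replace this construction by one inclusion involving two points. The simplification concerns the steps required: in length, the proof is comparable to the one obtained from the textbook longest-path argument.

**Key words.** Weierstrass theorem for bifunctions, cyclic anti-quasimonotonicity, equilibrium problems, acyclic relations, finite intersection property

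**AMS subject classifications.** 49J27, 49J40, 54D30

## 1. Introduction

A lower semicontinuous real function $\varphi$ on a nonempty compact space $X$ attains its minimum. With $\Phi(x,y)=\varphi(y)-\varphi(x)$, this theorem of Weierstrass provides a point $\bar x$ such that $\Phi(\bar x,y)\ge 0$ for all $y\in X$. For a general bifunction $\Phi$, finding such a point is the equilibrium problem of Blum and Oettli [2].

Khanh and Quan [4, Theorem 2.7] solved this problem on compact spaces without convexity, assuming closed level sets and the absence of cycles along which $\Phi$ is negative. The other existence results of [4] are derived from that theorem. In terms of the relation $\Phi(x,y)<0$, it is equivalent to the earlier theorem of Bergstrom [1] and Walker [7]: an acyclic relation with open lower sections on a nonempty compact space has a maximal element. Cotrina and Svensson [3, Proposition 2.1, Lemma 4.1, and Corollary 4.3] gave a second proof of the bifunction version, based on the finite intersection property.

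Our proof also ends with the finite intersection property, but reaches it differently. We observe that if a set contains everything reachable from some point, then so does its intersection with any level set. Checking this involves two points and two cases. Reachability, that is, transitive closure, is a familiar tool for maximal elements; see, e.g., [5], [8]. Our two cases adapt the usual way of finding a maximal element of a finite partially ordered set, in which a candidate is kept until a better one appears.

Section 2 contains the theorem and its proof, which uses none of the cited results. Section 3 compares the proof with earlier ones and states the limits of the simplification.

Compact spaces need not be Hausdorff. For $\Phi:X\times X\to\mathbb R$ and $y\in X$, we write
$$L(y):=\operatorname{lev}_{\ge}\Phi(\cdot,y)=\{x\in X\mid \Phi(x,y)\ge 0\}.$$

## 2. The theorem and its proof

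We recall the assumption used in [4].

**Definition 2.1** (see [4, Definition 2.1]). A bifunction $\Phi:X\times X\to\mathbb R$ on a nonempty set $X$ is *cyclically anti-quasimonotone* if every list $x_1,\dots,x_m\in X$, with $m\ge1$ and repetitions allowed, has an index $i$ such that $\Phi(x_i,x_{i+1})\ge0$, where $x_{m+1}:=x_1$.

**Theorem 2.2** (Weierstrass theorem for bifunctions [4, Theorem 2.7]). *Suppose that $X$ is a nonempty compact topological space, $\Phi:X\times X\to\mathbb R$ is cyclically anti-quasimonotone, and every $L(y)$ is closed. Then some $\bar x\in X$ satisfies $\inf_{y\in X}\Phi(\bar x,y)\ge0$. If $\Phi$ also vanishes on the diagonal, then $\bar x\in\operatorname{argmin}\{\Phi(\bar x,y)\mid y\in X\}$.*

*Proof.* Let $D(x)$ consist of $x$ and all points reachable from $x$ by finitely many steps $u\to v$ with $\Phi(u,v)<0$. Then $D(y)\subseteq L(y)$, because Definition 2.1 applied to a path $y=x_1\to\dots\to x_m$ ($m\ge1$) gives $\Phi(x_m,y)\ge0$. For any $x,y\in X$,

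$$
D(x)\cap L(y)\ \supseteq\
\begin{cases}
D(y) & \text{if } y\in D(x),\\
D(x) & \text{if } y\notin D(x).
\end{cases}
\tag{2.1}
$$

Indeed, in the first case $D(y)\subseteq D(x)$, and in the second no $z\in D(x)$ has $\Phi(z,y)<0$.

Thus the property of containing some $D(x)$, which $X$ has, survives intersection with any $L(y)$. All finite intersections of the closed sets $L(y)$ are therefore nonempty, and compactness gives $\bar x\in\bigcap_{y\in X}L(y)$. This is the first assertion. If $\Phi(\bar x,\bar x)=0$, it says that $\bar x$ minimizes $\Phi(\bar x,\cdot)$. ∎

The next example shows what (2.1) means in the classical case, and why paths are used instead of single steps.

*Example* 2.3. (a) For $\Phi(x,y)=\varphi(y)-\varphi(x)$,
$$D(x)=\{x\}\cup\{z\mid\varphi(z)<\varphi(x)\},\qquad L(y)=\{z\mid \varphi(z)\le\varphi(y)\}.$$
Here (2.1) is the rule for a running minimum: keep $x$ unless $\varphi(y)<\varphi(x)$.

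(b) Let $X=\{a,b,c\}$, with $\Phi(a,b)=\Phi(b,c)=-1$ and $\Phi=0$ elsewhere. Start from $a$ and examine first $c$, then $b$. The rule "replace $x$ by $y$ when $\Phi(x,y)<0$" ends at $b$, which is not a solution. The rule "replace $x$ by $y$ when $y\in D(x)$" ends at the solution $c$.

*Remark* 2.4. The proof may start from any compact set $K\subseteq X$ containing some $D(x_0)$, in place of $X$. Under the other assumptions of Theorem 2.2, it then gives a solution in $K$, whether or not $X$ is compact. For Example 2.3(a), this includes the Weierstrass theorem for a lower semicontinuous function with one nonempty compact sublevel set.

## 3. Concluding remarks

We compare the proof with three earlier arguments. All use compactness in essentially the same way, so the difference lies in the treatment of finitely many level sets.

The first, in [4], assumes that no solution exists and takes a finite cover by complements of level sets. It relabels the members of the cover one at a time so that their indexing points form a path. At each stage it checks that the newest point avoids all members listed so far, and a contradiction appears when the cover is exhausted.

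The second, in [3], assumes that the problem restricted to a finite set has no solution. It constructs an infinite sequence in that set recursively, finds a repetition by the pigeonhole principle, and reindexes the intervening segment as a forbidden cycle.

The third comes from the textbook proof that a finite acyclic digraph has a sink (see, e.g., [6]), and is the most economical form of the earlier method known to us. A path cannot repeat a point, since it would then contain a cycle. Hence a nonempty finite set $F$ contains a longest path. This path cannot be extended within $F$, so its last point lies in $\bigcap_{y\in F}L(y)$.

Each of these arguments confines a path to a finite set and shows that it must stop or repeat. The proof in section 2 omits that step. It needs no relabeling, pigeonhole principle, extraction of a cycle from a longer path, or extremal choice. The cyclic assumption is used once, directly from its definition. What remains is the inclusion (2.1), which mentions no finite subset of $X$, and its repeated application.

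The gain is modest, since the earlier proofs are already short and the sets $D(x)$ have to be introduced. In particular, we do not claim that our proof is shorter than the third argument, only that it dispenses with the counting on which that argument rests. We cite [1] and [7] for priority of the result and make no line-by-line comparison with their proofs.
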